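# The long-run value of a partial reputation with finitely many commitment types

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a patient leader extract from followers who find only a few commitments plausible, none of which need be the Stackelberg commitment? The classical guarantee of Fudenberg and Levine is the payoff from imitating the best of them. For any finite game and any finite set $X$ of i.i.d. commitment types, we give a minimax formula $V(X)$ that a patient leader secures in every equilibrium. It can exceed the classical guarantee by nearly the whole payoff range.

If signals identify the leader's mixed action and the follower's payoffs are regular (a generic condition), the formula is sharp. The limit payoffs of equilibria with vanishing optimization error for the leader then form exactly the interval from $V(X)$ to the Stackelberg payoff.

Under perfect monitoring and regularity we also treat exact equilibria. In a class of competitive games, all their payoffs converge to $V(X)$. In general games where each type has a unique best response, discounted equilibria with public randomization approach $V(X)$ once we allow one further type, of arbitrarily small probability, that depends on the discount factor.

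## 1 Introduction

A defender, a regulator or a seller leaves a public record, and later opponents use it to predict her. Muthukumar and Sahai [2019] ask how she should shape that record. Their follower takes it for granted that she repeats one mixed commitment, and estimates it from $N$ plays. They show that the Stackelberg commitment is typically fragile, while nearby commitments approximately recover its payoff.

A reputation can be partial in two further ways. Followers may doubt that the leader is committed at all, and they may entertain only a short list of commitments. The standard theory then confines her long-run payoff between the payoff from imitating a listed commitment and the Stackelberg payoff (Fudenberg and Levine [1992]). These bounds meet only for suitably rich lists.

We find the lower bound that should replace imitation. Every action pays the leader something and also supplies evidence for or against each commitment. She should put a price on that evidence and maximize the sum of the two. Under identification and a generic condition on the follower's payoffs, optimizing the prices gives her worst limit payoff over equilibria with vanishing optimization error. The formula shows that commitments can be complements: two that are worthless separately can together be worth almost the Stackelberg payoff.

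**Related work** The imitation bound is due to Fudenberg and Levine [1989, 1992]. Gossner [2011] derived it from the chain rule for relative entropy, and Dalkıran and Yüksel [2016] refined it by concentration arguments. Our lower bound uses the likelihood accounting behind Gossner's proof, but maximizes over the leader's actions where he averages. Best possible bounds against a *long-lived* opponent appear in Cripps and Thomas [1995] and Cripps et al. [1996].

The closest precedents for managing a mixed reputation are Mathevet et al. [2019], who study a persuasion game with one mixed type, and Jehiel and Samuelson [2012], whose leader steers the likelihoods of mechanical types in $2\times2$ games against followers who reason by analogy. Pei [2020] uses deviations other than imitation to handle interdependent values. We know of no earlier formula that is sharp for general games and finite type sets against Bayesian short-lived followers.

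Our constructions borrow three ideas: approachability (Blackwell [1956]), the payoff targets used by Fudenberg et al. [1990] in games without types, and self-generation (Abreu et al. [1990]).

**Problem formulation** The leader and the follower have $m\times n$ payoff matrices $A$ and $B$, with $m\ge2$ and $|A_{ij}|\le1$. Let $\mathrm{BR}(p)$ be the set of mixed best responses to a forecast $p\in\Delta_m$, and let $G=\{(p,y):y\in\mathrm{BR}(p)\}$. The Stackelberg payoff is $f^*_\infty=\max_{G}p^\top Ay$.

We call $B$ *regular* if, for every $(p,y)\in G$, some fully mixed forecast has exactly the support of $y$ as its set of pure best responses. This holds in nondegenerate games, whose best-response polyhedra are simple, and hence for almost every $B$.

In round $t$ the leader plays $I_t$ while a new follower moves simultaneously. His action becomes public, as does a signal $S_t\sim\rho_{I_t}$. There are finitely many signals, each possible under some action. Write
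$$\rho_x=\sum_ix_i\rho_i,\qquad d(q,x)=\mathrm{KL}(\rho_q\,\|\,\rho_x).$$
Signals are *identifying* if $\rho_1,\dots,\rho_m$ are linearly independent. Pinsker's inequality then gives
$$\|q-x\|_1^2\le C_\rho\, d(q,x).\tag{1}$$
*Perfect monitoring* is the case $S_t=I_t$. Each round may begin with a public random draw, which only Theorem 4 needs.

Let $X=\{x^1,\dots,x^K\}\subset\Delta_m$. With probability $\mu_k>0$ the leader is a commitment type who plays i.i.d. from $x^k$. With the remaining probability $\mu_0>0$ she is strategic. Followers are *Bayesian* if at every history they play some $y_t\in\mathrm{BR}(p_t)$, where $p_t$ is the conditional law of $I_t$. If the signals so far have zero likelihood, $p_t$ may be any forecast.

Let $U_N$ be the strategic leader's expected average payoff over $N$ rounds. Her normalized discounted payoff is
$$U_\delta=\sum_{N\ge1}(1-\delta)^2N\delta^{N-1}U_N.\tag{2}$$
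Thus error terms $C/N$ and $C/\sqrt N$ that hold for all $N$ become $C(1-\delta)$ and $C\sqrt{1-\delta}$ under discounting.

In an *$\varepsilon$-equilibrium*, followers are Bayesian and the strategic leader is within $\varepsilon$ of optimal. It is *exact* if $\varepsilon=0$. Followers always optimize exactly.

## 2 Main results (through examples and theorems)

All proofs, including the calculations for the examples, are in the appendix.

**Suboptimality of imitation** Both examples have perfect monitoring.

*Example 1.* Take the $2\times2$ non-zero-sum game of Muthukumar and Sahai [2019]. Here
$$A=\begin{pmatrix}1&-1\\0&0\end{pmatrix},$$
and the follower prefers column 1 or column 2 according as the probability of row 1 is below or above $1/2$. So $f^*_\infty=1/2$. Let a single commitment type play row 1 with probability $q\in(0,1/2)$. Imitation secures $q$. In fact, all exact equilibrium payoffs converge to
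$$\frac{\log(2-2q)}{\log((1-q)/q)}.\tag{3}$$
This is about $0.27$ at $q=0.1$ and about $0.15$ at $q=0.01$. It tends to $1/2$ as $q\uparrow1/2$. At $q=1/2$, however, the limit payoff is $0$, so the Stackelberg commitment is fragile in equilibrium too.

*Example 2.* Fix $0<\eta\le1/10$. The leader has two actions and the follower has three. He plays left, middle or right according as his forecast lies below, inside or above $[\frac12-\eta,\frac12+\eta]$, with ties at the endpoints. The leader gets $1$ from middle and $0$ otherwise. The types $\frac12-2\eta$ and $\frac12+2\eta$ both elicit a worst response, and either one alone guarantees nothing. When both are possible, every limit of equilibrium payoffs is at least $1-5\eta$.

**A simple rule that prices evidence** Say that action $i$ *can refute* $x$ if $\rho_i(s)>0=\rho_x(s)$ for some signal $s$. If it cannot, its expected evidence for $x$ against the forecast $p$ is
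$$e_i(x,p)=\sum_s\rho_i(s)\log\frac{\rho_x(s)}{\rho_p(s)}\in(-\infty,\infty].$$
Under perfect monitoring this is $\log(x_i/p_i)$.

For prices $\lambda\in\mathbb R_+^K$, let $I(\lambda)$ be the set of actions that can refute no type with a positive price. Terms with $\lambda_k=0$ are omitted from all sums. Define
$$h_i(\lambda;p,y)=(Ay)_i+\sum_k\lambda_k\,e_i(x^k,p),$$
$$\boxed{\;H(\lambda)=\min_{(p,y)\in G}\ \max_{i\in I(\lambda)}h_i(\lambda;p,y),\qquad V(X)=\sup_{\lambda\ge0}H(\lambda).\;}$$
We set $H(\lambda)=-\infty$ if $I(\lambda)$ is empty. Otherwise the minimum is attained, by lower semicontinuity. Note that $H(0)\ge-1$ is the leader's minmax payoff against best-responding followers.

The *priced rule* plays, in each round, an action maximizing $h_i(\lambda;p_t,y_t)$ over $I(\lambda)$. It uses the followers' forecasts and strategies, which the leader knows in equilibrium.

**Theorem 1.** *For any game and signal structure, and any $\lambda$ with $I(\lambda)\neq\emptyset$, the priced rule earns*
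$$U_N\ge H(\lambda)-\frac1N\sum_k\lambda_k\log\frac1{\mu_k}$$
*against Bayesian followers. The same holds for $U_\delta$ with $1-\delta$ in place of $1/N$. Both bounds hold whatever the followers believe about the remaining prior mass. In particular, every limit of $\varepsilon$-equilibrium payoffs, as $\varepsilon\to0$ and $N\to\infty$ or $\delta\to1$, is at least $V(X)$.*

The next statement places $V(X)$ between the two classical bounds.

**Proposition 1.** *Suppose signals are identifying, and let $x\in X$.*

*(a) We have $\min_{y\in\mathrm{BR}(x)}x^\top Ay\le V(X)\le f^*_\infty$.*

*(b) The first inequality is strict if $x$ has a unique best response $j$, and some action that cannot refute $x$ earns more against $j$ than $x$ does.*

*(c) If $B$ is regular, the second inequality is strict unless $H(0)=f^*_\infty$ or $X$ contains a Stackelberg commitment.*

Part (b) covers every mixed type with a unique best response, unless the leader is indifferent across its support.

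**Matching limits on what the leader can secure** Our main theorem shows that $V(X)$ cannot be raised, and identifies the whole set of long-run payoffs.

**Theorem 2.** *Suppose signals are identifying and $B$ is regular. Fix any finite $X$ and any positive prior. A number $u$ is a limit of the leader's payoffs in $\varepsilon_N$-equilibria of the $N$-round games, with $\varepsilon_N\to0$, if and only if*
$$V(X)\le u\le f^*_\infty.$$
*The same holds for discounted games as $\delta\to1$. If $V(X)<u<f^*_\infty$, a single profile pays $u+O(N^{-1/2})$ and is an $O(N^{-1/2})$-equilibrium for every $N$. That profile is an exact equilibrium for the criterion $\limsup_N U_N$.*

The difficulty is that followers cannot be told what to believe. The forecasts that hold the leader down must come from Bayes' rule and her own prescribed strategy, even after she has made a commitment type almost certain.

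**Exact equilibria** Call the game *competitive* if, for all $(p,y),(p',y')\in G$ with $p$ fully mixed, some action $i$ satisfies
$$p'_i\ge p_i\quad\text{and}\quad(Ay')_i\le(Ay)_i.\tag{4}$$
In words, some action that has become weakly more expected has become weakly less profitable.

Example 1 is competitive. So is every security game in which the defender guards one target, earns $r_i>0$ for a capture at target $i$ and zero otherwise, and faces an attacker whose payoff at each target strictly decreases with its coverage.

**Theorem 3.** *Suppose monitoring is perfect, $B$ is regular and the game is competitive. For any finite $X$ and any positive prior, the leader's payoffs in all exact equilibria converge to $V(X)$, both as $N\to\infty$ and as $\delta\to1$.*

The Fudenberg–Levine bound, like Theorem 1, holds regardless of which other types are present. Under the assumptions below, $V(X)$ is the best bound of that kind for exact discounted equilibria, whether or not the game is competitive.

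**Theorem 4.** *Suppose monitoring is perfect, $B$ is regular, each type in $X$ has a unique best response, and public randomization is available. Fix $v>V(X)$ and $\eta\in(0,1)$. For every $\delta$ close enough to $1$, one can move a fraction $\eta$ of the mass $\mu_0$ to one additional commitment type so that some exact equilibrium has $U_\delta\le v$. The additional type is history dependent and depends on $\delta$.*

We do not determine whether the additional type can always be removed. Nor do we claim that $V(X)$ is attained by exact discounted equilibria under noisy monitoring.

## A Proofs

Write $V=V(X)$.

### A.1 Proof of Theorem 1

Fix $k$ with $\lambda_k>0$, and let $\mu_{k,t}$ be the posterior of type $k$ before round $t$. The priced rule never produces a signal that is impossible under $x^k$. So Bayes' rule applies throughout and gives
$$\sum_{t\le N}\log\frac{\rho_{x^k}(S_t)}{\rho_{p_t}(S_t)}=\log\frac{\mu_{k,N+1}}{\mu_k}\le\log\frac1{\mu_k}.$$
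The summands are bounded below and the partial sums are bounded above, so each summand is integrable. Given the past and $I_t$, the $t$-th summand has mean $e_{I_t}(x^k,p_t)$.

Since $(p_t,y_t)\in G$, the rule ensures $h_{I_t}(\lambda;p_t,y_t)\ge H(\lambda)$. Summing and taking expectations,
$$NU_N+\sum_k\lambda_k\log(1/\mu_k)\ge NH(\lambda).$$
The discounted bound follows from (2). In an $\varepsilon$-equilibrium the leader could deviate to this rule, which gives the last claim. ∎

### A.2 Proof of Proposition 1

For $q$ supported on $I(\lambda)$, the definitions give
$$\sum_iq_ih_i(\lambda;p,y)=q^\top Ay+\sum_k\lambda_k\,[d(q,p)-d(q,x^k)].\tag{5}$$

**Lemma 1.** *Let $I(\lambda)\ne\emptyset$ and $g\in\mathbb R^m$. If $q$ maximizes $F(q)=g^\top q-\sum_k\lambda_kd(q,x^k)$ over distributions on $I(\lambda)$, then*
$$g_i+\sum_k\lambda_ke_i(x^k,q)\le F(q)\qquad\text{for all }i\in I(\lambda).$$
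*Consequently some $(p,y)\in G$ satisfies*
$$H(\lambda)\le p^\top Ay-\sum_k\lambda_kd(p,x^k).\tag{6}$$

*Proof.* The function $F$ is concave and continuous. Its derivative at $q$ toward the vertex $i$ is $g_i+\sum_k\lambda_ke_i(x^k,q)-F(q)$, with the value $+\infty$ allowed. At a maximizer this is nonpositive.

Kakutani's theorem gives $(p,y)$ such that $y\in\mathrm{BR}(p)$ and $p$ maximizes $F$ for $g=Ay$. The first claim then gives (6). ∎

*Part (a).* Inequality (6) gives $V\le f^*_\infty\le1$. Now put price $\Lambda$ on $x$ alone. By (5) with $q=x$,
$$\max_{i\in I(\lambda)}h_i(\lambda;p,y)\ge x^\top Ay+\Lambda d(x,p).\tag{7}$$
For $p$ near $x$ we have $\mathrm{BR}(p)\subseteq\mathrm{BR}(x)$. For all other $p$, the right side exceeds $1$ once $\Lambda$ is large, by (1). This proves the lower bound.

*Part (b).* For this $\Lambda$, the right side of (7) strictly exceeds the payoff of $x$ against $j$ whenever $p\neq x$. At $p=x$ the evidence terms vanish, and the assumed action strictly exceeds that payoff. The minimum defining $H$ is attained, so the inequality is strict.

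*Part (c).* Suppose $H(\lambda^r)\to f^*_\infty$. By regularity, $H(0)$ is attained at a fully mixed forecast, where the evidence terms are bounded above. So if a subsequence of $\lambda^r$ tends to $0$, then $H(0)=f^*_\infty$.

Otherwise some $\lambda^r_k$ is bounded away from zero along a subsequence. The pairs in (6) then satisfy $(p^r)^\top Ay^r\to f^*_\infty$ and $p^r\to x^k$. Since $G$ is compact, $x^k$ is a Stackelberg commitment. ∎

### A.3 A defensive rule consistent with Bayes' rule

Let $\ell_k\in[-\infty,\infty)$ be the log posterior odds of type $k$ against the strategic leader. If she is expected to play $z$, the forecast and the update after signal $s$ are
$$p(\ell,z)=\frac{z+\sum_ke^{\ell_k}x^k}{1+\sum_ke^{\ell_k}},\qquad \ell'_k=\ell_k+\log\frac{\rho_{x^k}(s)}{\rho_z(s)}.\tag{8}$$

**Lemma 2.** *Suppose signals are identifying, $B$ is regular and $v>V$. There are a nondecreasing function $\Phi\ge0$ of $\ell$, a bounded function $\xi(\ell,s)$, and a "defensive rule" assigning to each $\ell$ a fully mixed $z$ and some $y\in\mathrm{BR}(p(\ell,z))$, such that for all $s$ and $i$,*
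$$\Phi(\ell')-\Phi(\ell)\le\xi(\ell,s),\qquad (Ay)_i+\sum_s\rho_i(s)\xi(\ell,s)\le v.\tag{9}$$

*Proof.* Put $\epsilon=(v-V)/2$. We choose constants $\Lambda,\theta,L,M,\beta$ in that order. Each of $\Lambda,L,M,\beta$ need only be sufficiently large given its predecessors.

*Step 1: a target forecast for each $\lambda\in[0,\Lambda]^K$.* Let $q^\circ$ minimize $\sum_k\lambda_kd(q,x^k)$ over distributions on $I(\lambda)$, and let $D$ be the minimum. If $I(\lambda)$ is empty, put $D=\infty$ and take any $q^\circ$.

Call $\lambda$ *slack* if $D\ge2$, and in that case set $q=q^\circ$. Lemma 1 with $g=0$ gives
$$h_i(\lambda;q,y)\le1-2\le V\qquad\text{for all }i\in I(\lambda)\text{ and every }y\in\Delta_n.$$

Otherwise let $(q,y)\in G$ attain $H(\lambda)$, so that again $h_i(\lambda;q,y)\le V$ on $I(\lambda)$. We claim that, for large $\Lambda$,
$$y\in\mathrm{BR}(x^k)\quad\text{whenever }\lambda_k=\Lambda.\tag{10}$$
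Indeed, $D<2$ gives $d(q^\circ,x^k)\le2/\Lambda$. Averaging $h_i\le V\le1$ over $q^\circ$ and using (5) gives $\Lambda d(q^\circ,q)\le2+D\le4$. By (1), $\|q-x^k\|_1=O(\Lambda^{-1/2})$ uniformly in $\lambda$. Hence $\mathrm{BR}(q)\subseteq\mathrm{BR}(x^k)$ for large $\Lambda$, which proves (10).

*Step 2: making the target fully mixed.* There are finitely many supports. So regularity gives $\gamma\in(0,1/m]$ such that every $y$ occurring in $G$ is a best response to a forecast $q^y$ with all coordinates at least $\gamma$. In the slack case, let $q^y$ be uniform.

Choose $\theta\in(0,\frac12)$ with $-2K\Lambda\log(1-\theta)\le\epsilon$, and put $\tilde q=(1-\theta)q+\theta q^y$. The forecasts to which a given $y$ best responds form a convex set. So $y\in\mathrm{BR}(\tilde q)$ in the non-slack case.

*Step 3: the rule.* Take $L$ with $Ke^{-L}\le\theta^2\gamma$, and call type $k$ *faint* if $\ell_k<-L$. Let $\phi$ vanish on $[-\infty,-L-M]$, with $\phi'$ rising linearly from $0$ to $\Lambda$ on $[-L-M,-L]$ and equal to $\Lambda$ afterwards.

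At state $\ell$, use the prices $\lambda_k=\phi'(\ell_k)$ and prescribe
$$z=\tilde q+\sum_{k\text{ faint}}e^{\ell_k}(\tilde q-x^k).$$
Its coordinates sum to one, and $z\ge(1-\theta)\tilde q$. Hence $z_i\ge\theta\gamma/2$ and $z\ge(1-\theta)^2q$.

By (8), the actual forecast is a convex combination of $\tilde q$ and the types that are not faint. Those types have price $\Lambda$. In the non-slack case, (10) therefore shows that $y$ is a best response to the actual forecast. In the slack case, let $y$ be any best response to it. In both cases $\rho_z\ge(1-\theta)^2\rho_q$, so
$$h_i(\lambda;z,y)\le V+\epsilon\qquad\text{for all }i\in I(\lambda).\tag{11}$$

*Step 4: the potential.* Define
$$\Phi(\ell)=\sum_k\phi(\ell_k)+\beta\,\#\{k:\ell_k>-\infty\}.$$
Let $Z_k(s)=\log(\rho_{x^k}(s)/\rho_z(s))$. Since $z_i\ge\theta\gamma/2$, the finite values of $|Z_k(s)|$ have a bound $\Gamma$ independent of $\ell,L,M,\beta$. Take $M$ with $K\Lambda\Gamma^2/(2M)\le\epsilon$.

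Because $\phi'$ is $(\Lambda/M)$-Lipschitz, the first inequality in (9) holds with the bounded function
$$\xi(\ell,s)=\sum_{k:\,Z_k(s)>-\infty}\lambda_kZ_k(s)+\epsilon-\beta\,\mathbf 1\{Z_k(s)=-\infty<\ell_k\text{ for some }k\}.$$

For $i\in I(\lambda)$, the second inequality follows from (11). For $i\notin I(\lambda)$, the indicator equals one with probability at least $r$, the smallest positive value of any $\rho_i(s)$. The left side of the second inequality is then at most $1+K\Lambda\Gamma+\epsilon-\beta r$, which is below $v$ for large $\beta$. ∎

Since $0\le\phi'\le\Lambda$, the one-round increase of $\Phi$ is also bounded under any other prescription whose coordinates are bounded away from zero.

### A.4 Proof of Theorem 2

*Necessity.* Theorem 1 gives $u\ge V$. The upper bound is the classical one (Fudenberg and Levine [1992], Gossner [2011]), and we recall its proof.

Let $z_t$ be the law of the strategic leader's action given the public history. Applying Bayes' rule to her own type gives $\sum_{t\le N}\mathbb E\,d(z_t,p_t)\le\log(1/\mu_0)$. Also $z_t^\top Ay_t\le f^*_\infty+\|z_t-p_t\|_1$. By (1) and Cauchy–Schwarz,
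$$U_N\le f^*_\infty+\sqrt{C_\rho\log(1/\mu_0)/N}.\tag{12}$$

*A drift estimate.* Let $\Psi_t$ be adapted to a filtration $(\mathcal F_t)$, with $\Psi_1$ constant. Suppose $\Psi_{t+1}-\Psi_t\le\chi_t$, where $\chi_t$ is $\mathcal F_{t+1}$-measurable and $|\chi_t|\le C$. Suppose also that $\mathbb E[\chi_t\mid\mathcal F_t]\le\varepsilon$ whenever $\Psi_t>0$, apart from $Q_N$ exceptional rounds among the first $N$. If $\varepsilon\ge0$, then
$$\mathbb E\Psi_{N+1}\le\Psi_1^++C+\varepsilon N+C\,\mathbb EQ_N+4C\sqrt N.\tag{13}$$

To see this, sum the increments from the last time that $\Psi$ was nonpositive, or from the start if there was none. The first contributes at most $C$. The conditional means of the others contribute at most $\varepsilon N+CQ_N$. The remainder is at most twice the maximum modulus of the martingale $\sum_t(\chi_t-\mathbb E[\chi_t\mid\mathcal F_t])$. By Doob's inequality that maximum has mean at most $2C\sqrt N$.

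*The profile.* Fix $u\in[V,f^*_\infty]$ and $\varepsilon\ge0$ with $u+\varepsilon>V$ and $u-\varepsilon<f^*_\infty$. Any $\varepsilon>0$ qualifies, and so does $\varepsilon=0$ for interior $u$. Apply Lemma 2 with $v=u+\varepsilon$.

By identification there is a bounded $\hat a(s,y)$ with $\sum_s\rho_i(s)\hat a(s,y)=(Ay)_i$ for all $i$. Define the public score
$$R_t=\sum_{\tau<t}\big(\hat a(S_\tau,y_\tau)-u\big).$$
Under any strategy of the leader, $\mathbb ER_{N+1}=N(U_N-u)$.

By regularity there is $(q^*,y^*)\in G$ with $q^*$ fully mixed and $(q^*)^\top Ay^*>u-\varepsilon$. Put
$$z^*(\ell)=q^*+\sum_ke^{\ell_k}(q^*-x^k),$$
so that $p(\ell,z^*(\ell))=q^*$. Choose $L^*$ so large that $z^*(\ell)\ge q^*/2$ and $z^*(\ell)^\top Ay^*\ge u-\varepsilon$ whenever $\max_k\ell_k\le-L^*$. Fix also a fully mixed $z^\circ\notin X$. Prescribe the following play.

1. If $t$ is a perfect square, the leader plays $z^\circ$ and the follower best responds to the resulting forecast.
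2. Otherwise, if $R_t\le0$ and $\max_k\ell_k\le-L^*$, they play $z^*(\ell)$ and $y^*$.
3. In all other rounds they use the defensive rule.

Every prescription for the leader is fully mixed. So (8) describes beliefs at every history, and the followers are Bayesian.

*No strategy earns much more than $u$.* Let
$$\Psi_t=R_t+\Phi(\ell_t)-\Phi(-L^*,\dots,-L^*).$$
Its increments are bounded above. In rounds of kind 2 it is nonpositive. In rounds of kind 3, take $\chi_t=\hat a-u+\xi$. By (9), this has conditional mean at most $\varepsilon$ whatever the leader does.

There are at most $\sqrt N$ rounds of kind 1. So (13) and $\Phi\ge0$ give
$$U_N\le u+\varepsilon+O(N^{-1/2}),$$
uniformly over her strategies.

*The prescribed strategy earns nearly $u$.* Under this strategy, each round multiplies the conditional mean of $e^{\ell_k/2}$ by
$$\sum_s\sqrt{\rho_z(s)\rho_{x^k}(s)}\le1.$$
In square rounds the factor is at most some $\kappa<1$, because $\rho_{z^\circ}\ne\rho_{x^k}$. By Markov's inequality, the probability that $\max_k\ell_k>-L^*$ in round $t$ is $O(\kappa^{\sqrt t})$, which is summable.

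Treat those rounds and the square rounds as exceptional. Any other round with $R_t<0$ is of kind 2, and there $-R_t$ has drift at most $\varepsilon$. Applying (13) to $-R_t$ gives
$$U_N\ge u-\varepsilon-O(N^{-1/2}).$$

Taking $\varepsilon=0$ proves the claim about interior points. Letting $\varepsilon\to0$ slowly with $N$ gives the whole closed interval. Identity (2) transfers all these estimates to discounting. ∎

### A.5 Proof of Theorem 3

By Theorem 1, only the upper bound is needed. Fix $v>V$ and an exact equilibrium.

Consider a history at which the strategic leader has positive posterior, with state $\ell$. Let $(z',y')$ be the equilibrium play there, and let $(z,y)$ be the defensive rule at the same state. Apply (4) to the fully mixed $p=p(\ell,z)$ and to $p'=p(\ell,z')$. By (8), the resulting action $i$ satisfies
$$z'_i\ge z_i>0\quad\text{and}\quad(Ay')_i\le(Ay)_i.$$

After action $i$, the equilibrium state has coordinates $\tilde\ell_k=\ell_k+\log(x^k_i/z'_i)$. These are no larger than they would be under the defensive rule. Since $\Phi$ is nondecreasing, (9) gives
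$$(Ay')_i+\Phi(\tilde\ell)-\Phi(\ell)\le v.\tag{14}$$

Let the leader always play the first action in the support of $z'$ that satisfies (14). Her posterior then stays positive, so the strategy is well defined. Telescoping gives $U_N\le v+\Phi(\ell_1)/N$, where $\ell_1$ is the initial state. In the discounted game, (2) gives $U_\delta\le v+(1-\delta)\Phi(\ell_1)$.

This strategy uses only actions that her optimal equilibrium strategy plays with positive probability. It therefore earns exactly the equilibrium payoff. Let $v\downarrow V$. ∎

### A.6 Proof of Theorem 4

If $V=f^*_\infty$, take any exact equilibrium, let the additional type copy the strategic leader, and use (12). So assume $V<f^*_\infty$.

By regularity, some commitment $x^\circ$ with a unique best response earns more than $V$. By Proposition 1(a), some price on $x^\circ$ alone gives a value $H^\circ>V$. Fix $v'$ with $V<v'<\min(v,H^\circ)$ and apply Lemma 2 to $v'$. Thus $v'=V+2\epsilon$.

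The additional type copies the strategic leader's prescribed strategy until a public stopping time, the *switch*, and plays $x^\circ$ from then on. Before the switch we merge the two into type $0$. We write $\pi$ for the posterior on $\{0,\dots,K\}$ and $\ell$ for its log odds.

*Continuation values.* Let $\mathcal E(\pi)$ be the convex hull of the strategic leader's exact equilibrium payoffs, without public draws, in the game that follows a switch at $\pi$. She is required to optimize even if $\pi_0=0$.

Such equilibria exist as limits of sequential equilibria of finite truncations (Fudenberg and Levine [1983]). Strategies form a compact set in the product topology, and the equilibrium conditions are closed. So $\mathcal E$ has a closed graph, and its values are nonempty intervals. By Theorem 1,
$$\min\mathcal E(\pi)\ge H^\circ-O(1-\delta)\quad\text{when }\pi_0\text{ is bounded away from }0.\tag{15}$$

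Put
$$w(\pi)=v'+\frac{1-\delta}\delta\,\Phi(\ell),$$
with $w=\infty$ if $\pi_0=0$. Let $\hat{\mathcal E}(\pi)$ be $\mathcal E(\pi)$ together with the interval $[w(\pi),\min\mathcal E(\pi)]$, when that interval is nonempty.

Let $\pi^i$ be the posterior after action $i$. If $i$ refutes all surviving types in $X$, take $\pi^i$ concentrated on type $0$.

**Claim.** *For $\delta$ near $1$ and every $\pi$ with $\pi_0>0$, there are $z$, $y\in\mathrm{BR}(p(\ell,z))$ and $c_i\in\hat{\mathcal E}(\pi^i)$ such that $z$ is supported on the maximizers of $(1-\delta)(Ay)_i+\delta c_i$, and the maximum is at most $w(\pi)$.*

*Case 1: all types in $X$ are faint.* Use the defensive rule and set
$$c_i=\frac{w(\pi)-(1-\delta)(Ay)_i}{\delta}.$$
Every action then has value $w(\pi)$, and (9) gives $c_i\ge w(\pi^i)$. On these states $\Phi$ is bounded, so $c_i=v'+O(1-\delta)$. Also $\pi^i_0$ is bounded away from zero. By (15), $c_i<\min\mathcal E(\pi^i)$ for $\delta$ near $1$. Hence $c_i\in\hat{\mathcal E}(\pi^i)$.

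*Case 2: some type is not faint.* Allow the continuation values
$$c_i\in\big\{\min(a,w(\pi^i)):a\in\mathcal E(\pi^i)\big\}\subseteq\hat{\mathcal E}(\pi^i).$$
Which types in $X$ survive action $i$ does not depend on $z$. So $\pi^i$ and the extended-real value $w(\pi^i)$ are continuous in $z$. The allowed sets are therefore nonempty intervals with a closed graph in $z$. Kakutani's theorem gives $(z,y,c)$ satisfying both optimality conditions.

Since $c_i\le w(\pi^i)$, it remains to prove
$$z^\top Ay+\sum_{i:z_i>0}z_i\,[\Phi(\ell^i)-\Phi(\ell)]\le v',\tag{16}$$
where $\ell^i$ denotes the log odds of $\pi^i$.

For a surviving type $k$, let $o_k$ be the mass that $z$ puts outside the support of $x^k$. The inequality $\log a\le2(\sqrt a-1)$ gives
$$\sum_{i:\,z_ix^k_i>0}z_i\log\frac{x_i^k}{z_i}\le-\big\|\sqrt{x^k}-\sqrt z\big\|_2^2+2o_k.$$
The corresponding sum with squared logarithms is bounded by a constant depending only on $X$. Refuting type $k$ lowers its contribution to $\Phi$ by at least $\beta$. Taking $M$ large and $\beta\ge2\Lambda$ in Lemma 2, the sum in (16) is therefore at most
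$$\epsilon-\sum_k\lambda_k\big\|\sqrt{x^k}-\sqrt z\big\|_2^2,\qquad\lambda_k=\phi'(\ell_k).$$

If the subtracted term is at least $2$, then (16) follows from $V\ge-1$.

Otherwise $z$ is within $O(\Lambda^{-1/2})$ of every type that is not faint. Fix one such type $x^k$. By (8), the forecast is within $O(\Lambda^{-1/2})+2Ke^{-L}$ of $x^k$. For large $\Lambda$ and $L$, it follows that $y$ is the unique best response to $x^k$. Proposition 1(a) then gives
$$z^\top Ay\le(x^k)^\top Ay+\epsilon\le V+\epsilon.$$
Again (16) follows, and the claim is proved.

*Assembling the equilibrium.* Deliver a promised payoff in $\mathcal E(\pi)$ by switching at once. Any other promise in $\hat{\mathcal E}(\pi)$ lies between the value supplied by the claim and $\min\mathcal E(\pi)$. Deliver it by a public lottery between switching and playing the round in the claim, with new promises $c_i$.

This recursion defines the strategies and the switch, and hence the additional type. Promises are bounded, so they equal the actual continuation payoffs. No one-round deviation is profitable before the switch, and play after it is an equilibrium. The profile is therefore an exact equilibrium.

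At the prior, $\hat{\mathcal E}$ contains a point at most $w=v'+O(1-\delta)$. This is at most $v$ for $\delta$ near $1$. ∎

### A.7 Calculations for the examples

*Example 1.* Identify a forecast with its probability $p$ of row 1. The follower's payoffs are regular. For (4), take row 2 if $p'\le p$. If $p'>p$, then $y'$ puts no more weight on column 1 than $y$ does, so row 1 works. Thus Theorem 3 applies.

Fix $\lambda>0$. For $p\ge1/2$, row 2 scores at least $\lambda\log(2-2q)$. The maximum over rows equals this number at $p=1/2$ with column 2.

Against column 1, the maximum over rows is at least
$$\lambda\log\big(pe^{h_1/\lambda}+(1-p)e^{h_2/\lambda}\big)=\lambda\log(1-q+qe^{1/\lambda}).$$
Equality holds at $p=qe^{1/\lambda}/(1-q+qe^{1/\lambda})$. This forecast is at most $1/2$ exactly when $qe^{1/\lambda}\le1-q$. Hence
$$H(\lambda)=\min\big\{\lambda\log(2-2q),\ \lambda\log(1-q+qe^{1/\lambda})\big\}.$$
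The first term increases in $\lambda$ and the second decreases. They meet at $\lambda=1/\log((1-q)/q)$, which gives (3).

For $q=1/2$, the forecast $1/2$ with column 2 shows that $H(\lambda)\le0=H(0)$.

*Example 2.* With one type, the forecast equal to that type shows that $V=0$. With both types, give each the price $1/(4\eta)$. The evidence term of action $i$ is then
$$\frac{\log(1-16\eta^2)}{4\eta}+\frac1{2\eta}\log\frac1{2p_i}.$$
The first summand is at least $-5\eta$. Choose the less expected action, so that the second summand is nonnegative.

If the follower plays middle surely, the stage payoff is $1$. Otherwise $p_i\le\frac12-\eta$, and the second summand is at least $1$. Hence $H(\lambda)\ge1-5\eta$, and Theorem 1 applies.

*Security games.* Here $(Ay)_i=r_iy_i$. Let $\omega$ and $\omega'$ be the attacker's optimal payoffs at $p$ and $p'$.

If $\omega'\le\omega$, every target in the support of $y$ has $p'_i\ge p_i$. At least one of them has $y'_i\le y_i$, and it satisfies (4).

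If $\omega'>\omega$, every target in the support of $y'$ has $p'_i<p_i$. Some other target then has $p'_i>p_i$ and $y'_i=0$, and it satisfies (4). ∎
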